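# Inference on Pricing Errors with Firm Characteristics and Latent Factors of Arbitrary Strength

Claude

*Autonomous unpublished manuscript*

## Abstract

Choi and Yuan (2025) proved asymptotic normality for characteristic loadings and inside alphas in a conditional factor model with pervasive factors. We show that inference on these parameters needs no assumption on factor strength. When the number of characteristics grows, a closed-form confidence set for the inside alpha has exact asymptotic coverage, uniformly over all loading matrices. The sets are also valid simultaneously over all firms and dates, and outside alphas are unrestricted. The same set reduces to the usual normal interval under two explicit conditions on the weakest factor. Both hold for pervasive factors, and neither can be dropped. As a by-product, we obtain the limits of Choi and Yuan without their upper bounds on the length of the panel.

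## 1 Introduction

Conditional factor models let a firm's exposure to latent risks move with its observable characteristics. Leading examples are projected PCA (Fan et al., 2016), instrumented PCA (Kelly et al., 2019) and regressed PCA (Chen et al., 2023). Zhang (2024) separated the pricing errors of such models into parts inside and outside the span of the characteristics. Choi and Yuan (2025), henceforth CY, supplied the inferential theory. With $N$ firms, $T$ dates and $L$ characteristics, their Theorems 4.1(b) and 4.2(b) give normal limits for the loadings and the inside alphas when
$$
L\ll N,\qquad T\ll N^3,\qquad T/N\ll (N/L)^{20}. \tag{1.1}
$$
They also assume that shocks to the outside alphas are sparse and that every factor is pervasive. Writing $\lambda$ for the strength of the weakest factor, pervasiveness means $\lambda\asymp N$.

For static models, weaker factors have been studied at length (e.g., Bai and Ng, 2023; Choi and Yuan, 2024). Applied to $L$ series, the theory of Fan et al. (2024) needs at least $\lambda\gtrsim(1+L/T)\log(L+T)$ and a time-invariant noise covariance. Yan et al. (2024) treat independent coordinates and a consistently estimable loading space. Fan and Liao (2022) and Liao et al. (2026) allow too many factors to be fitted, provided the true ones are strong enough.

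Two gaps remain. First, these results lower the required strength, but validity still rests on a bound that the analyst cannot easily check. The inside alpha is especially exposed, because it projects off every factor, however weak. Second, CY's limit theorem concerns one firm and one date, whereas their empirical tests take a maximum over all $NT$ inside alphas. Our contributions are as follows.

**Methodology.** We express a hypothesis on the inside alpha as the vanishing of a determinant. We estimate the determinant almost without bias on disjoint groups of dates and invert a self-normalized sum.

**Validity at Every Strength.** Our main result, Theorem 4.2, shows that this sum is asymptotically standard normal for every sequence of loading matrices. Strong, weak and undetectable factors may be mixed freely. The approximation reaches far enough into the tails to cover all inside alphas at once.

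**Precision.** Theorem 4.3 shows that the confidence set reduces to a normal interval when $\lambda\gg\sqrt{L/T}$ and mispricing is not too large relative to $\lambda$. Theorem 4.4 shows that no procedure can dispense with either condition. Theorem 4.5 recovers CY's limits under serial dependence, without the last two conditions in (1.1) and without sparsity.

Several ingredients are borrowed. Inverting a test after clearing a denominator goes back to Anderson and Rubin (1949) and Fieller (1954). Leung and Drton (2018) and Sturma et al. (2024) average unbiased estimates of a polynomial over small blocks to keep a normal limit at singular points. Projection weights from held-out data appear in Fan and Liao (2022), and split-sample instruments for weak factors in Anatolyev and Mikusheva (2022). Our variance iteration resembles HeteroPCA (Zhang et al., 2022), and our use of moderate deviations follows Belloni et al. (2018).

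Section 2 presents the model, Section 3 the procedure and Section 4 the theory. Section 5 concludes, and all proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $M^+$ for the pseudoinverse, and $P_M$ for the projector onto the columns of $M$. The relations $a\lesssim b$ and $a\ll b$ mean $a=O(b)$ and $a=o(b)$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Limits are taken as $T\to\infty$. Everything except the number of factors $K$ and the constants $C$ may depend on $T$.

## 2 Modeling Mispricing with Weak Factors

We use CY's model and give returns the date of the characteristics that predict them:
$$
R_t=\alpha_{O,t}+\alpha_{I,t}+B_tf_t+E_t,\qquad B_t=X_t\Gamma,\qquad \alpha_{I,t}=(I_N-P_{B_t})X_t\eta .
$$
Here $X_t$ is $N\times L$ with rows $x_{it}^\top$, $\Gamma$ is $L\times K$ with rows $\gamma_l^\top$, and $E_t=(\epsilon_{it})_{i\le N}$. The outside alpha is any vector with $X_t^\top\alpha_{O,t}=0$.

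Put $Q_t=X_t^\top X_t/N$, $\Omega_t=Q_t^{-1}$ and $\breve f_t=f_t-B_t^+X_t\eta$. Let $\bar f$ and $\Sigma_f$ be the mean and covariance of $\breve f_1,\dots,\breve f_T$, and set $g_t=\Sigma_f^{-1/2}(\breve f_t-\bar f)$. A cross-sectional regression eliminates the outside alpha:
$$
y_t:=N^{-1/2}\Omega_tX_t^\top R_t=m+Ag_t+z_t, \tag{2.1}
$$
where
$$
m=\sqrt N(\eta+\Gamma\bar f),\qquad A=\sqrt N\,\Gamma\Sigma_f^{1/2},\qquad z_t=N^{-1/2}\Omega_tX_t^\top E_t .
$$
The factor strengths are the eigenvalues of $\Lambda=A^\top A$, and $\lambda\ge0$ is the smallest.

When one pair $(i,t)$ is under study, we write $x=x_{it}$, $Q=Q_t$ and $\alpha=\alpha_{I,it}$. Let $\mu$ be the point of $m+\operatorname{span}(A)$ with $A^\top Q\mu=0$. Then
$$
\sqrt N\alpha=x^\top\mu,\qquad \|\alpha_{I,t}\|^2=\mu^\top Q\mu. \tag{2.2}
$$

## 3 Estimation and Debiasing

Partition the dates uniformly at random into a pilot block $I_0$ of even size $n$ and $J$ groups. Each group consists of $p=2K+1$ cells of $k$ dates. Ignoring rounding, $T_*:=T-n=Jpk$.

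### 3.1 Estimation of Noise Levels and Weights

Let $\bar y_0$ and $S_0$ be the mean and covariance (divisor $n$) of $y_t$ on $I_0$. For an orthogonal projector $P$ of rank $K$, define
$$
\hat\sigma_t^2(P)=\frac{\|(I-P)(y_t-\bar y_0)\|^2}{\operatorname{tr}\{(I-P)\Omega_t\}},\qquad \hat\Omega(P)=\frac1n\sum_{t\in I_0}\hat\sigma_t^2(P)\Omega_t .
$$
Let $P_0$ project onto the top $K$ eigenvectors of $S_0$, and $P_{r+1}$ onto those of $S_0-\hat\Omega(P_r)$. Set $\hat P=P_{\lceil\log_2n\rceil}$ and $\hat\sigma_t^2=\hat\sigma_t^2(\hat P)$.

If $L\le n$, let $\hat U$ be an orthonormal basis of the range of $\hat P$. If $L>n$, halve $I_0$ at random and form the two centered $L\times(n/2)$ data matrices $Y_a,Y_b$. Let $\hat V$ hold the top $K$ left singular vectors of $Y_a^\top Y_b$, and let $\hat U$ be $K$ orthonormal vectors whose span contains the columns of $Y_a\hat V$.

We write $\mathcal F_0$ for the information in the partition and the pilot data.

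### 3.2 Estimation of $\Gamma$

For a cell $c$, let $\hat m_c$ be the mean of its $y_t$, and put
$$
\hat S_c=\frac1{k-1}\sum_{t\in c}(y_t-\hat m_c)(y_t-\hat m_c)^\top-\frac1k\sum_{t\in c}\hat\sigma_t^2\Omega_t,\qquad \hat A_c=\hat S_c\hat U .
$$
The estimator $\hat\Gamma$ is the average of the $\hat A_c$. It estimates $\Gamma H$, where
$$
H=\frac{\sqrt N\,\Sigma_f^{1/2}}{Jp(k-1)}\sum_c\sum_{t\in c}(g_t-\bar g_c)y_t^\top\hat U
$$
and $\bar g_c$ is the cell mean of $g_t$. With $\hat\gamma_{l,c}=\hat A_c^\top e_l$, we test $\gamma_l=0$ by
$$
\mathcal W_l=\Big(\sum_c\hat\gamma_{l,c}\Big)^\top\Big(\sum_c\hat\gamma_{l,c}\hat\gamma_{l,c}^\top\Big)^{-1}\Big(\sum_c\hat\gamma_{l,c}\Big).
$$

### 3.3 Estimation of Inside Alphas

A plug-in estimator of $\alpha$ inverts an estimate of $A^\top QA$, which may be almost singular. We clear this denominator instead. Given an ordering $c_0,\dots,c_{2K}$ of the cells of group $j$, set
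$$
\hat m=\hat m_{c_0},\qquad \hat A^{(1)}=[\hat A_{c_1}e_1,\dots,\hat A_{c_K}e_K],\qquad \hat A^{(2)}=[\hat A_{c_{K+1}}e_1,\dots,\hat A_{c_{2K}}e_K].
$$
For a candidate value $a$, let $\Delta_j(a)$ be the average over all orderings of
$$
\det\begin{pmatrix}x^\top\hat m-\sqrt Na& x^\top\hat A^{(1)}\\ \hat A^{(2)\top}Q\hat m&\hat A^{(2)\top}Q\hat A^{(1)}\end{pmatrix}. \tag{3.1}
$$
Each cell enters only one row or one column, so $\Delta_j(a)$ is affine in each pair $(\hat m_c,\hat A_c)$.

Let $\mathcal P(w,\hat m,\hat A)$ denote (3.1) with $\hat A^{(1)}=\hat A^{(2)}=\hat A$ and with $aw$ in place of $a$. This polynomial is homogeneous of degree $p$, and the polarization identity gives
$$
\Delta_j(a)=\frac1{p!}\sum_{S}(-1)^{p-|S|}\,\mathcal P\Big(|S|,\sum_{c\in S}\hat m_c,\sum_{c\in S}\hat A_c\Big), \tag{3.2}
$$
where $S$ runs over the sets of cells in the group. Thus $2^p$ determinants suffice. Formula (3.2) also shows that replacing $\hat U$ by $\hat UR$ multiplies every $\Delta_j$ by $(\det R)^2$.

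Write $\Delta_j(a)=\Delta_j(0)-\sqrt Na\,d_j$ and $\mathcal T_{it}(a)=\sum_j\Delta_j(a)/\{\sum_j\Delta_j(a)^2\}^{1/2}$. The estimator and the confidence set with critical value $q$ are
$$
\hat\alpha_{I,it}=\frac{\sum_j\Delta_j(0)}{\sqrt N\sum_jd_j},\qquad 
\mathcal C_{it}(q)=\Big\{a:\Big(\sum_j\Delta_j(a)\Big)^2\le q^2\sum_j\Delta_j(a)^2\Big\}. \tag{3.3}
$$
Computing the set amounts to solving one quadratic inequality.

## 4 Inference and Asymptotic Theory

### 4.1 Setup and Regularity Conditions

We condition on the characteristics, the factors and the outside alphas.

**Assumption 4.1 (Characteristics).** $K<L\le N$, every $x_{it}$ is nonzero, and the eigenvalues of every $Q_t$ lie in $[1/C,C]$.

**Assumption 4.2 (Factors).** $\Sigma_f$ is nonsingular and $T^{-1}\sum_t\|g_t\|^4\le C$.

Nothing is assumed about $\Gamma$ or $\eta$. In particular, $\Gamma$ may be ill-conditioned or rank deficient.

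**Assumption 4.3 (Idiosyncratic Noise).**

1. The $\epsilon_{it}$ have mean zero, variance $\sigma_t^2\in[1/C,C]$ and sub-Gaussian norm at most $C$.
2. They are independent across $i$ and $t$.
3. The covariance matrix of $(\epsilon_{it},\epsilon_{it}^2)$ has eigenvalues at least $1/C$.

Part 2 is the setting in which CY verify their central limit assumption and justify their standard errors. Part 3 excludes only laws that are nearly supported on two points.

**Assumption 4.4 (Partition).** $\sqrt T\ll n\le T/2$ and $J\le T^{1/3}$.

The results on precision also use the condition
$$
\min(n,k)\,\lambda^2\gg L,\qquad T\ll nL(1+\lambda). \tag{4.1}
$$
If $\lambda\gg\sqrt{L/T}$ and $L+\lambda\to\infty$, then (4.1) holds when $n/T\to0$ and $J\to\infty$ slowly enough. If $\lambda\asymp N$, it holds whenever $n\gg T/N$.

For $\lambda>0$, define
$$
U=A\Lambda^{-1/2},\qquad D=(I+\Lambda^{-1})^{1/2},\qquad \rho^2=\lambda^{-1}+\lambda^{-2},
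$$
$$
\psi_t=z_t(g_t+A^+z_t)^\top-\sigma_t^2\Omega_tA^{+\top}.
$$
The matrix $\psi_t$ is the centered score obtained when the factors are measured with the true loadings.

### 4.2 Asymptotic Distributions

We begin with the loadings.

**Theorem 4.1 (Asymptotic Normality of $\Gamma$).** *Let Assumptions 4.1–4.4 hold.*

*(a) If $J\to\infty$ and $T\ll nL$, then $\mathcal W_l\to_d\chi^2_K$ for every sequence of matrices $\Gamma$ with $\gamma_l=0$.*

*(b) Under (4.1), $H$ is invertible with probability tending to one, and*
$$
V_l^{-1/2}(H^{-\top}\hat\gamma_l-\gamma_l)\to_d\mathcal N(0,I_K),\qquad V_l=\frac1{NT_*T}\sum_{t=1}^T\Sigma_f^{-1/2}\operatorname{Cov}(\psi_t^\top e_l)\Sigma_f^{-1/2}.
$$

When $\lambda\to\infty$, the quadratic part of $\psi_t$ is negligible. If also $n\ll T$, then $NTV_l$ is equivalent to CY's matrix $\Sigma_f^{-1}\Sigma_{xf,l}\Sigma_f^{-1}$, so (b) is their limit with the rotation moved to the left.

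We turn to the main result. Let $\varpi$ be the largest leverage of a date in a regression on all monomials of degree at most two in $g_t$. If $g_t$ has bounded eighth sample moments and these monomials have a well-conditioned Gram matrix, then $\varpi\lesssim T^{-1/2}$. The condition $J\varpi\to0$ below is then automatic.

**Theorem 4.2 (Inference on $\alpha_{I,it}$ at Every Strength).** *Let Assumptions 4.1–4.4 hold and $J\varpi\to0$. Let $q_T\ge1$ satisfy $q_T^6\ll J$ and $q_T^2T\ll n\min(n,L)$. Then, for every sequence of $\Gamma$, $\eta$ and outside alphas,*
$$
\max_{i,t}\ \sup_{0\le q\le q_T}\left|\frac{\mathbb P\{|\mathcal T_{it}(\alpha_{I,it})|>q\mid\mathcal F_0\}}{2\{1-\Phi(q)\}}-1\right|\to_p0. \tag{4.2}
$$
*In particular, the following hold for fixed $\pi\in(0,1)$.*

*(a) If $J\to\infty$ and $T\ll nL$, then $\mathbb P\{\alpha_{I,it}\in\mathcal C_{it}(\Phi^{-1}(1-\pi/2))\}\to1-\pi$, uniformly in $(i,t)$.*

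*(b) If $\log^3(NT)\ll J$ and $T\log(NT)\ll n\min(n,L)$, then with $q=\Phi^{-1}(1-\pi/(2NT))$,*
$$
\mathbb P\{\alpha_{I,it}\in\mathcal C_{it}(q)\text{ for all }i\le N,\ t\le T\}\ge1-\pi-o(1).
$$

With $n\asymp T$, the rate conditions in (a) say only that $J$ and $L$ diverge. Part (b) gives a valid test that all inside alphas vanish, and it identifies the firms and dates at which they do not.

The sets can be unbounded when a factor is undetectable or $K$ is too large. This is typical of inference that is robust to weak identification (Dufour, 1997; Zhu, 2019). We next show that they are short when the factors allow it.

For $\lambda>0$, put
$$
s=(A^\top QA)^{-1}A^\top Qm,\qquad \beta=(A^\top QA)^{-1}A^\top x,\qquad x_\perp=x-QA\beta,
$$
$$
\phi_u=x_\perp^\top(z_u-\psi_us)-\mu^\top Q\psi_u\beta,\qquad V_{I,it}=\frac1{NT_*T}\sum_{u=1}^T\operatorname{Var}(\phi_u),
$$
$$
\kappa=1+\|Ds\|,\qquad v=\kappa\big(\|x_\perp\|+\sqrt L\|U^\top x\|\big)+\|\mu\|\|D\beta\| .
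$$

**Assumption 4.5 (Nondegenerate Variance).** $NTV_{I,it}\gtrsim v^2$.

Under CY's assumptions $v^2=O_p(L)$, so this corresponds to their requirement $\sigma_{I,it}>0$. In general, Lemma A.5(i) gives
$$
NTV_{I,it}\asymp\|x_\perp\|^2+\|(x_\perp s^\top+Q\mu\beta^\top)D\|_F^2 .
$$
Also $N[P_{B_t}]_{ii}\asymp\|U^\top x\|^2$ and $N[P_{X_t}-P_{B_t}]_{ii}\asymp\|x_\perp\|^2$. The assumption therefore holds if $\kappa\lesssim1$ and $L[P_{B_t}]_{ii}\lesssim[P_{X_t}-P_{B_t}]_{ii}$. The two sides of the last relation have averages of the same order across firms.

**Theorem 4.3 (Asymptotic Normality of $\alpha_{I,it}$).** *Let Assumptions 4.1–4.5 and (4.1) hold, and suppose that*
$$
\rho^2\|\alpha_{I,t}\|\ll\kappa\sqrt k. \tag{4.3}
$$

*(a) $V_{I,it}^{-1/2}(\hat\alpha_{I,it}-\alpha_{I,it})\to_d\mathcal N(0,1)$.*

*(b) If $J\to\infty$ and $0<q\ll\sqrt J$, then with probability tending to one $\mathcal C_{it}(q)$ is an interval with endpoints $\hat\alpha_{I,it}\pm qV_{I,it}^{1/2}\{1+o_p(1)\}$.*

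The largest strength is unrestricted. In CY's setting, the left side of (4.3) is $O(N^{-1/2})$. The linear part of $\phi_u$ reproduces their weights $g_{it,ju}$, with $Q_u^{-1}x_{ju}$ in place of their $Q_t^{-1}x_{ju}$. The date-$u$ matrix is the one that enters $z_u$, and the two expressions agree when $Q_t$ is constant. Hence, with $n\ll T$, robustness costs nothing to first order under pervasive factors.

For slowly growing $J$ and $T/n$, the two strength conditions read $T\lambda^2\gg L$ and $\rho^2\|\alpha_{I,t}\|\ll\kappa\sqrt T$. To see that both are needed, take $K=1$ and $X_t=X$, with $X^\top X=NI_L$ and first row $\sqrt Le_1^\top$. Let
$$
R_t=N^{-1/2}X(\nu e_1+Ag_t)+E_t,\qquad A=(a,b^\top)^\top,\qquad \|b\|^2=\lambda,\quad a^2\le\lambda, \tag{4.4}
$$
where all $g_t$ and $\epsilon_{it}$ are independent standard normal variables. At $a=0$ we have $\|\alpha_{I,t}\|=\nu$, $\kappa=1+o_p(1)$ and $V_{I,1t}\asymp L/(NT)$, and Assumption 4.5 holds.

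**Theorem 4.4 (Necessity of the Strength Conditions).** *In model (4.4), let $T\lambda^2\to\infty$. Suppose that either*

*(a) $T\lambda^2\ll L$ and $\nu\gg\lambda$, or*

*(b) $\rho^2\nu\gg\sqrt T$.*

*Consider any confidence set that covers $\alpha_{I,1t}$ with probability at least $1-\pi-o(1)$, uniformly over $(a,b)$. There are $r_T\to\infty$ and parameters $(0,b)$ under which its diameter is at least $r_T\sqrt{L/(NT)}$ with probability at least $1-2\pi-o(1)$.*

Case (a) includes the nonempty range $\lambda\ll\nu\ll\sqrt T/\rho^2$, where only the first condition fails. Case (b) includes sequences where only the second fails.

Finally, we return to strong factors and allow serial dependence.

**Theorem 4.5 (Serially Dependent Noise).** *Let Assumptions 4.1, 4.2 and 4.3(1) hold. Let the noise be independent across firms, with*
$$
\max_{i,t}\sum_u\big\{|\operatorname{Cov}(\epsilon_{it},\epsilon_{iu})|+|\operatorname{Cov}(\epsilon_{it}^2,\epsilon_{iu}^2)|\big\}\le C .
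$$
*Suppose $L\ll\lambda$ and $\|\alpha_{I,t}\|\ll\lambda\sqrt T$. Take $J=1$ and $\sqrt T+T/\lambda\ll n\ll T$. Then*
$$
\sqrt{NT}\,\Sigma_f^{1/2}(H^{-\top}\hat\gamma_l-\gamma_l)=T^{-1/2}\sum_{u=1}^T(e_l^\top z_u)g_u+o_p(1),
$$
$$
\sqrt{NT}(\hat\alpha_{I,it}-\alpha_{I,it})=T^{-1/2}\sum_{u=1}^Tz_u^\top\{x_\perp-(x_\perp s^\top+Q\mu\beta^\top)g_u\}+o_p(v).
$$

CY assume the first summability condition and use the second in proving their debiasing lemma. Their Assumption 4.5(i)–(ii) postulates normal limits for the two sums, with the weights read as above. The conclusions of their Theorems 4.1(b) and 4.2(b) therefore hold for our estimators with no upper bound on $T$, no distinct eigenvalues and no model for outside alphas.

## 5 Concluding Remarks

Factor strength determines how precisely inside alphas can be learned, but valid inference does not require a bound on it. One confidence set has correct coverage at every strength and has the usual length once the factors are strong enough.

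The result at arbitrary strength uses a growing number of characteristics and serially independent noise. Like CY, we take the noise variance to be common to all firms at each date. We have not studied finite-sample performance or data-driven choices of $n$ and $J$.

# APPENDIX

## A Proofs

Put $\tau=\sqrt{L/n}+L/n$ and $h_t=(1,g_t^\top)^\top$. Let $\Sigma_c$ be the covariance of $g_t$ in cell $c$, with divisor $k-1$, and let $\bar z_c$ be the cell mean of $z_t$.

In the proofs of Theorems 4.1–4.3 and in Lemma A.3, we condition on $\mathcal F_0$. We work on an event where the $O_p$ and $o_p$ bounds of Lemmas A.1 and A.2 hold as deterministic $O$ and $o$ bounds. Its limiting probability can be made arbitrarily close to one.

### A.1 Proof of main results

The statistics $\mathcal W_l$, $H^{-\top}\hat\gamma_l$ and (3.3) do not change if $\hat U$ is replaced by another basis $W$ of its span. Under (4.1) we use
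$$
W=\hat U(A^\top\hat U)^{-1}D^{-1},\qquad W_*=U(I+\Lambda)^{-1/2}=A^{+\top}D^{-1}.
$$
Since $W-W_*=(I-UU^\top)\hat U(U^\top\hat U)^{-1}(I+\Lambda)^{-1/2}$, Lemma A.2(ii) gives
$$
A^\top W=A^\top W_*=D^{-1},\qquad \|W-W_*\|\to0,\qquad \sqrt T\|W\|\tau/L\to0. \tag{A.1}
$$
For the last limit, use $\|W\|\lesssim(1+\lambda)^{-1/2}$ when $L\le n$, and $\tau/L\le2/n$ when $L>n$. Condition (4.1) also gives $\|D\|\ll k^{1/4}$. Hence, by Lemmas A.1 and A.3, for any sequence of cells,
$$
D\bar g_c\to0,\qquad D(H_c-D^{-1})=o_p(1), \tag{A.2}
$$
where $H_c$ is defined in Lemma A.3. The second limit holds in mean square, uniformly in $c$.

#### A.1.1 Proof of Theorem 4.1

(a) Take $W=\hat U(I+\hat U^\top AA^\top\hat U)^{-1/2}$, so that $\|A^\top Wb\|^2+\|Wb\|^2=\|b\|^2$ for all $b$. The assumptions give $L\to\infty$ and $\sqrt T\tau/L\to0$, so Lemma A.3 applies.

Since $A^\top e_l=0$, we have $\hat\gamma_{l,c}=M_c^\top e_l$ in this basis. By Lemma A.5(i),
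$$
k\operatorname{Var}(e_l^\top M_c^0b)\asymp\|A^\top Wb\|^2+\|Wb\|^2=\|b\|^2 .
$$
By Lemmas A.3 and A.5(ii), the independent vectors $\sqrt k\hat\gamma_{l,c}$ therefore have means $o(J^{-1/2})$, covariances comparable to $I_K$, and bounded fourth moments. Lyapunov's theorem and Chebyshev's inequality give the claim.

(b) Use the basis in (A.1), and let $\bar H,\bar M$ be the averages of $H_c,M_c$. By (A.2), $D\bar H\to_pI$. Moreover,
$$
\sqrt ND^{-1}\Sigma_f^{1/2}(H^{-\top}\hat\gamma_l-\gamma_l)=(D\bar H)^{-\top}\bar M^\top e_l .
$$
By Lemma A.3, (A.1) and independence across cells,
$$
\bar M^\top e_l=T_*^{-1}\sum_{t\notin I_0}D^{-1}\psi_t^\top e_l+o_p(T^{-1/2}).
$$
The summands are independent and centered, with fourth moments $O(\|h_t\|^4)$. Their average covariance is comparable to $I_K$, as in (a). By (A.6), it differs from the average over all dates by $o_p(1)$. Lyapunov's theorem completes the proof. $\square$

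#### A.1.2 Proof of Theorem 4.2

The assumptions imply $L\to\infty$, so Lemma A.2(i) applies. No constant below depends on $(i,t)$, $m$ or $A$. Write $u_c=(\hat m_c,\hat A_c)$. Then $\Delta_j(\alpha)=\Psi(u_c:c\text{ in group }j)$ for one function $\Psi$ that is affine in each argument.

*Step 1: centering.* Put $u_c^0=(m+A\bar g_c,\,A\Sigma_cA^\top\hat U)$. At these points, the quantities in (3.1) have the form $\hat m=\mu+Ab$ and $\hat A^{(r)}=AH^{(r)}$. By (2.2) and $A^\top Q\mu=0$, the matrix in (3.1) at $a=\alpha$ equals
$$
[x,\ QAH^{(2)}]^\top A\,[b,\ H^{(1)}].
$$
It has order $K+1$ and rank at most $K$. Hence $\Psi(u^0)=0$, whatever $A$ and $\hat U$ are.

*Step 2: moments of one cell.* Every linear form in $u_c$ can be written as
$$
\ell(u_c)=b^\top\hat m_c+\operatorname{tr}(\Theta^\top\hat A_c)=b^\top\hat m_c+\operatorname{tr}(G\hat S_c),\qquad G=(\Theta\hat U^\top+\hat U\Theta^\top)/2 .
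$$
Define a Hilbert seminorm by $|\ell|_*^2=\|b\|^2+\|GA\|_F^2+\|G\|_F^2$. We have
$$
\begin{aligned}
\ell(u_c-u_c^0)={}&\sum_{t\in c}z_t^\top\Big\{\frac bk+\frac{2GA(g_t-\bar g_c)}{k-1}\Big\}+\frac1k\sum_{t\in c}\{z_t^\top Gz_t-\sigma_t^2\operatorname{tr}(G\Omega_t)\}\\
&-\frac1{k(k-1)}\sum_{t\ne u}z_t^\top Gz_u-\frac1k\sum_{t\in c}(\hat\sigma_t^2-\sigma_t^2)\operatorname{tr}(G\Omega_t).
\end{aligned}
$$
The first three terms together are centered. By Lemma A.5(i) and $\Sigma_c\to I$, their variance is comparable to $|\ell|_*^2/k$.

Since $G$ has rank at most $2K$, $|\operatorname{tr}(G\Omega_t)|\lesssim\|G\|_F$. By (A.10), the last term has mean $O(\|G\|_F\tau/L)$ and variance $O(\|G\|_F^2/(kL))$. Thus, uniformly in $c$ and $\ell$,
$$
\operatorname{Var}\ell(u_c)\asymp|\ell|_*^2/k,\qquad |\mathbb E\,\ell(u_c-u_c^0)|\le\delta|\ell|_*/\sqrt k,\qquad \delta:=C\sqrt k\,\tau/L. \tag{A.3}
$$
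The assumption on $q_T$ gives $\delta\sqrt J\ll1/q_T$.

*Step 3: moments of one group.* Expand
$$
\Psi(u)=\sum_{S\ne\emptyset}\Psi_S[u_c-u_c^0:c\in S],
$$
where $\Psi_S$ is multilinear. The constant term vanishes by Step 1. Extend $|\cdot|_*$ to multilinear forms by tensor products, and put
$$
F_j=\sum_{S\ne\emptyset}k^{-|S|}|\Psi_S|_*^2 .
$$
By (A.3), filling one slot of $\Psi_S$ with the bias $\mathbb Eu_c-u_c^0$ gives a form with seminorm at most $\delta|\Psi_S|_*/\sqrt k$. Re-expanding around $\mathbb Eu$ therefore creates a constant term of size $O(\delta\sqrt{F_j})$. It also changes each $k^{-|S|/2}\Psi_S$ by $O(\delta\sqrt{F_j})$ in seminorm.

The terms of the new expansion are uncorrelated, because the cells are independent. Tensor products preserve the order of positive semidefinite forms, so (A.3) bounds the variance of each term from both sides. Together with Lemma A.5(ii), this gives, for $\xi_j=\Delta_j(\alpha)-\mathbb E\Delta_j(\alpha)$,
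$$
|\mathbb E\Delta_j(\alpha)|\lesssim\delta\sqrt{F_j},\qquad \mathbb E\xi_j^2\asymp F_j,\qquad \mathbb E\xi_j^4\lesssim F_j^2. \tag{A.4}
$$

We check that $F_j>0$. The form of order $p$ is the polarization of $\mathcal P(0,\cdot,\cdot)$. Its seminorm vanishes only if this polynomial vanishes at every $(m',S'\hat U)$ with $S'$ symmetric. The matrices $S'\hat U$ include every $A'$ with $\hat U^\top A'=I$. As $L>K$ and $x\neq0$, some such $A'$ has $x\notin\operatorname{span}(QA')$. For that matrix, $\mathcal P(0,\cdot,A')$ is a nonzero linear form.

*Step 4: no group dominates.* The point $u_c^0$ is a quadratic function of the vector $\zeta_c$ of Lemma A.1(ii). Hence $F_j$ is the value at $(\zeta_c:c\text{ in group }j)$ of a nonnegative polynomial of degree at most $4p$ that does not depend on $j$. That lemma gives $\sum_jF_j^2\lesssim(\sum_jF_j)^2/J$, simultaneously for all $(i,t)$. With $s_J^2=\sum_j\mathbb E\xi_j^2$, (A.4) and Cauchy–Schwarz yield
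$$
\sum_j\mathbb E\xi_j^4\lesssim s_J^4/J,\qquad \sum_j\mathbb E|\xi_j|^3\lesssim s_J^3/\sqrt J. \tag{A.5}
$$

*Step 5: tail probabilities.* Let $\mathcal T^0=\sum_j\xi_j/\|\xi\|$. By (A.5) and Lemma A.5(iii),
$$
\mathbb P(|\mathcal T^0|>q)=2\{1-\Phi(q)\}\{1+o(1)\}
$$
uniformly over $0\le q\le2q_T$.

The inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$, Chernoff's bound and (A.5) give $\mathbb P(\|\xi\|<s_J/2)\le e^{-J/C}$. This is negligible relative to $1-\Phi(q_T)$. Outside that event, (A.4) shows that the unit vectors in the directions of $\xi$ and $(\Delta_j(\alpha))_j$ differ by $O(\delta)$. Therefore
$$
|\mathcal T_{it}(\alpha)-\mathcal T^0|\lesssim\delta\sqrt J=o(1/q_T).
$$
A shift of this size changes the normal tail by a factor $1+o(1)$, which proves (4.2).

Part (a) follows with $q_T$ constant. For (b), take $q_T\asymp\sqrt{\log(NT)}$, apply the union bound conditionally on $\mathcal F_0$, and integrate. $\square$

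#### A.1.3 Proof of Theorem 4.3

Use the basis in (A.1), and fix a group and an ordering of its cells. We apply Lemma A.4 with $r=k$ and $\ell=\sqrt L$. Its rate conditions follow from (4.1) and (4.3).

Its remaining conditions follow from (A.2) and Lemma A.3, column by column. For the cross-product bound, note that $M^{(2)}$ uses different cells from $M^{(1)}$ and $\bar z$. We may thus condition on $F=M^{(2)\top}Q$, for which $\|F\|_F=O_p(\sqrt{L/k})$.

By the Schur complement formula, (3.1) equals $\det(\hat A^{(2)\top}Q\hat A^{(1)})(x^\top\hat\mu-\sqrt Na)$. Average the expansion of Lemma A.4 over orderings. Then replace $M_c$ by $k^{-1}\sum_{u\in c}\psi_uD^{-1}$, using Lemma A.3 and (A.1). This gives
$$
d_j/d_*=1+o_p(1),\qquad \Delta_j(\alpha)/d_*=\bar\phi_j+r_j,\qquad r_j=o_p(v/\sqrt k),
$$
where $\bar\phi_j$ is the group mean of $\phi_u$.

These statements hold along every sequence of groups. Both $d_j/d_*-1$ and $r_j$ are polynomials covered by Lemma A.5(ii), so the statements also hold in mean square, uniformly in $j$.

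We need a sharper bound on $\mathbb Er_j$. Independence gives $\mathbb E\Delta_j(\alpha)=\Psi(\mathbb Eu)$, and $\mathbb E\hat S_cW=A\Sigma_cD^{-1}+o(T^{-1/2})$ by Lemma A.3. Apply Lemma A.4 to these deterministic inputs, with $r=T$, $\ell=\sqrt L$ and $\bar z=0$. It gives $\max_j|\mathbb Er_j|=o(v/\sqrt T)$.

Independence across groups now yields $J^{-1}\sum_jr_j=o_p(v/\sqrt T)$, and hence
$$
\sqrt N(\hat\alpha_{I,it}-\alpha)=T_*^{-1}\sum_{u\notin I_0}\phi_u+o_p(v/\sqrt T).
$$
We have $\mathbb E\phi_u^4\lesssim v^4\|h_u\|^4$. Part (a) follows from (A.6), Assumption 4.5 and Lyapunov's theorem.

For (b), divide the vectors $d=(d_j)$ and $\Delta(a)=(\Delta_j(a))$ by $d_*$. The preceding bounds, Lemma A.5(ii) and Chebyshev's inequality give, up to factors $1+o_p(1)$,
$$
\sum_jd_j=J,\qquad \|d\|=\sqrt J,\qquad \|\Delta(\hat\alpha_{I,it})\|=J\sqrt{NV_{I,it}}.
$$
With $w=\sqrt N(a-\hat\alpha_{I,it})$, the set is defined by
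$$
|w|\sum_jd_j\le q\,\|\Delta(\hat\alpha_{I,it})-wd\|.
$$
Since $q\|d\|=o_p(J)$, the squared inequality has a positive leading coefficient and defines an interval. The triangle inequality gives the stated endpoints. $\square$

#### A.1.4 Proof of Theorem 4.4

The $y_t$ are sufficient, and $\sqrt N\alpha_{I,1t}=\sqrt L\,\nu\lambda/(\lambda+a^2)$. In units of $\sqrt{L/(NT)}$, the alphas at $a$ and at $0$ differ by
$$
r_T=\sqrt T\,\nu a^2/(\lambda+a^2).
$$
It suffices to find $a$ with $r_T\to\infty$ and a prior on $b$ for which the mixture laws at $a$ and $0$ merge in total variation. Under the mixture at $0$, the set then contains both alphas with probability at least $1-2\pi-o(1)$. The same holds under some fixed $b$.

Below, $\varepsilon\to0$ sufficiently slowly. In both cases $a^2\ll\lambda$.

(a) Take $a^2=\varepsilon/\sqrt T$, so that $r_T\sim\varepsilon\nu/\lambda\to\infty$. Give $b$ independent symmetric entries $\pm\sqrt{\lambda/(L-1)}$. Condition $g=(g_t)_t$ on $\|g\|^2\le2T$, which changes the law by $o(1)$.

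We compare the mixture with the law under $A=0$. For independent copies $(A,g)$ and $(A',g')$,
$$
\begin{aligned}
1+\chi^2&=\mathbb E\exp\{(A^\top A')(g^\top g')\}\le\{1+o(1)\}\,\mathbb E\exp\{T(A^\top A')^2\}\\
&\le\{1+o(1)\}\,e^{2Ta^4}\Big(1-\frac{4T\lambda^2}{L-1}\Big)^{-1/2}\to1 .
\end{aligned}
$$
The last inequality holds because $b^\top b'$ is sub-Gaussian with variance proxy $\lambda^2/(L-1)$. The same bound holds at $a=0$, so the two mixtures merge.

(b) Fix $b$ and take $a^2=\varepsilon(1+1/\lambda)/T$, so that $r_T\sim\varepsilon\rho^2\nu/\sqrt T\to\infty$. The Kullback–Leibler divergence between the two laws is
$$
\frac T2\Big\{a^2-\log\Big(1+\frac{a^2}{1+\lambda}\Big)\Big\}\le\frac\varepsilon2+\frac{Ta^4}4\to0 .
$$
Pinsker's inequality completes the proof. $\square$

#### A.1.5 Proof of Theorem 4.5

Here we condition only on the partition. For $i\ne i'$,
$$
\operatorname{Cov}(\epsilon_{it}\epsilon_{i't},\epsilon_{iu}\epsilon_{i'u})=\operatorname{Cov}(\epsilon_{it},\epsilon_{iu})\operatorname{Cov}(\epsilon_{i't},\epsilon_{i'u}),
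$$
and products with different unordered index pairs are uncorrelated. Hence, for deterministic coefficients,
$$
\operatorname{Var}\Big(\sum_tb_t^\top z_t\Big)\lesssim\sum_t\|b_t\|^2,\qquad \operatorname{Var}\Big(\sum_tz_t^\top G_tz_t\Big)\lesssim\sum_t\|G_t\|_F^2 .
$$
In particular, on a block of size $r$ and for deterministic $F$,
$$
\Big\|F\,r^{-1}\sum_t(z_tz_t^\top-\sigma_t^2\Omega_t)\Big\|_F=O_p\big(\|F\|_F\sqrt{L/r}\big).
$$

*The pilot.* We use the notation of the proof of Lemma A.2. Put
$$
\tilde\sigma_t^2=\|(I-UU^\top)z_t\|^2/\operatorname{tr}\{(I-UU^\top)\Omega_t\}.
$$
The variance bounds give $\|r^{-1}\sum_t(\tilde\sigma_t^2-\sigma_t^2)\Omega_t\|_F=O_p(r^{-1/2})$. Since $\|P-UU^\top\|\le e(P)/\sqrt\lambda$, (A.8) gives
$$
L|\hat\sigma_t^2(P)-\tilde\sigma_t^2|\lesssim\|z_t\|^2e(P)/\sqrt\lambda+\|z_t\|\|F_Ph_t\|+\|F_Ph_t\|^2 .
$$
Put $w(P)=e(P)/\sqrt L$. On the pilot block and on each cell, uniformly in $P$,
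$$
\Big\|r^{-1}\sum_t\{\hat\sigma_t^2(P)-\sigma_t^2\}\Omega_t\Big\|\le C_*\{n^{-1/2}+w(P)+w(P)^2\}.
$$
The second bound in (A.7) still holds, with $L/\sqrt n$ replacing $\tau$ in the bounds on $\|\mathcal E_r\|$. It gives $w(P_0)=o_p(1)$ and
$$
w(P_{r+1})\le C_*\big[n^{-1/2}+\lambda^{-1/2}\{w(P_r)+w(P_r)^2\}\big].
$$
As $\lambda\to\infty$, the recursion contracts by a factor of at most $1/2$ with probability tending to one. Thus $w(\hat P)=O_p(n^{-1/2})$.

If $L\le n$, this gives $\tan(\hat U,U)=o_p(1)$. If $L>n$, the same follows from the argument for Lemma A.2(ii), using only $\|Z_a\|_F+\|Z_b\|_F=O_p(\sqrt{nL})=o_p(\sqrt{n\lambda})$. So the basis $W$ of (A.1) has $\|W\|=O_p(\lambda^{-1/2})$, and $D\to I$.

*The cells.* The algebraic decomposition in Lemma A.3 remains valid. It gives $H_c=\Sigma_cD^{-1}+O_p(\sqrt{L/T})\|W\|\to_pI$. For deterministic $F$,
$$
\Big\|F\Big\{M_c-\frac1{k-1}\sum_{t\in c}z_t(g_t-\bar g_c)^\top D^{-1}\Big\}\Big\|_F\le\|F\|_F\|W\|\,O_p\big(\sqrt{L/T}+n^{-1/2}\big).
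$$
The right side is $o_p(\|F\|_F/\sqrt T)$, because $L\ll\lambda$ and $T\ll n\lambda$. Hence
$$
FM_c=Fk^{-1}\sum_{t\in c}z_tg_t^\top+o_p(\|F\|_F/\sqrt T).
$$
The first expansion follows from the identity in Section A.1.1(b). The second follows from Lemma A.4 with $r=k$ and $\ell=L$, whose cross-product bound now comes from Cauchy–Schwarz. Since $n\ll T$, the variance bounds let us add the pilot dates to both sums. $\square$

### A.2 Auxiliary lemmas

**Lemma A.1 (Random partition).**

*(i) On $I_0$ and on each of its halves, the mean and covariance of $g_t$ tend in probability to $0$ and $I$. Also, $\max_c(\|\bar g_c\|+\|\Sigma_c-I\|)=O_p(k^{-1/4})$.*

*(ii) Let $w_t$ collect a basis of the centered monomials of degree at most two in $g_t$, normalized so that $T^{-1}\sum_tw_tw_t^\top=I$. Put $\zeta_c=k^{-1/2}\sum_{t\in c}w_t$, and let $\zeta^{(j)}$ collect the $\zeta_c$ of group $j$. If $J\to\infty$ and $J\varpi\to0$, then with probability tending to one*
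$$
\sum_jF(\zeta^{(j)})^2\le\frac CJ\Big\{\sum_jF(\zeta^{(j)})\Big\}^2
$$
*for all nonnegative polynomials $F$ of degree at most $4p$.*

**Proof.** (i) For fixed vectors $a_t$ and a uniformly drawn set $I$ of $r$ dates,
$$
\mathbb E\Big\|\frac1r\sum_{t\in I}a_t-\frac1T\sum_{t=1}^Ta_t\Big\|^2\le\frac1{rT}\sum_{t=1}^T\|a_t\|^2. \tag{A.6}
$$
Apply this to $g_t$ and $g_tg_t^\top$. The maximum over cells is $O_p(\sqrt{J/k})$, and $J^2\lesssim k$.

(ii) The dimension of $w_t$ is bounded, so we may take it constant along a subsequence. We have $\max_t\|w_t\|^2/k\lesssim J\varpi\to0$ and $k/T\to0$.

A fixed combination $\sum_cb_c^\top\zeta_c$ over $2p$ cells is a linear permutation statistic. Its entries tend to zero uniformly, and its variance tends to $\sum_c\|b_c\|^2$. Such a statistic is asymptotically normal (Hoeffding, 1951). Thus these $2p$ vectors converge jointly to independent standard normal vectors.

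Convex moments under sampling without replacement are at most those under sampling with replacement (Hoeffding, 1963, Theorem 4). Rosenthal's inequality then shows that every moment of $\zeta_c$ is bounded, so all mixed moments converge.

By exchangeability, the average over $j$ of any fixed monomial in $\zeta^{(j)}$ converges in mean square to its Gaussian expectation. The nonnegative polynomials of degree at most $4p$ with Gaussian expectation one form a compact set. Uniformly on that set, the average of $F$ tends to one and the average of $F^2$ stays bounded. $\square$

Write $\tan(\hat U,U)=\|(I-UU^\top)\hat U(U^\top\hat U)^{-1}\|$.

**Lemma A.2 (Pilot).** *Let Assumptions 4.1–4.4 hold and $L+\lambda\to\infty$.*

*(i) $\|(I-\hat P)[m-\bar y_0,\ A]\|_F^2=O_p(\tau)$.*

*(ii) If $n\lambda^2\gg L$, then $\tan(\hat U,U)$ is $o_p(1)$ when $L\le n$, and $o_p(\sqrt\lambda)$ when $L>n$.*

**Proof.** (i) All averages are over $I_0$, and $C_*$ denotes $O_p(1)$ variables that do not depend on $r$ or $P$. Let $\Sigma_0$ be the covariance of $g_t$, and put
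$$
\Xi=\frac1n\sum_tz_t(g_t-\bar g)^\top\Sigma_0^{-1},\qquad \tilde A=(A+\Xi)\Sigma_0^{1/2},\qquad \bar\Omega=\frac1n\sum_t\sigma_t^2\Omega_t .
$$
Then $\|\Xi\|_F^2+\|\bar z\|^2=O_p(L/n)$ and
$$
S_0=\tilde A\tilde A^\top+\frac1n\sum_tz_tz_t^\top-\bar z\bar z^\top-\Xi\Sigma_0\Xi^\top .
$$
Bernstein's inequality on a $1/4$-net of the sphere gives $\|n^{-1}\sum_tz_tz_t^\top-\bar\Omega\|=O_p(\tau)$. Hence $P_r$ is the top eigenprojector of $\tilde A\tilde A^\top+\mathcal E_r$, where
$$
\|\mathcal E_0\|\le C_*(1+\tau),\qquad \|\mathcal E_{r+1}\|\le\|\hat\Omega(P_r)-\bar\Omega\|+C_*\tau .
$$
Weyl's inequality gives $\|(I-P_r)\tilde A\tilde A^\top\|\le2\|\mathcal E_r\|$. If $\lambda\to\infty$, the smallest singular value of $\tilde A$ is at least $\sqrt\lambda/2$ with probability tending to one, since $U^\top\Xi=O_p(n^{-1/2})$. With $e(P)=\|(I-P)A\|$, we obtain
$$
e(P_r)^2\le C_*\Big(\frac Ln+\|\mathcal E_r\|\Big),\qquad e(P_r)^2\le C_*\Big(\frac Ln+\frac{\|\mathcal E_r\|^2}\lambda\Big)\ \text{ if }\lambda\to\infty. \tag{A.7}
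$$

Next put $F_P=(I-P)[m-\bar y_0,\ A]$. For every date,
$$
(I-P)(y_t-\bar y_0)=(I-P)z_t+F_Ph_t,\qquad \|F_P\|_F^2\le C_*\{e(P)^2+L/n\}. \tag{A.8}
$$
For a unit vector $b$ and $P=VV^\top$, let $\omega_t=b^\top\Omega_tb/\operatorname{tr}\{(I-P)\Omega_t\}$. This weight and its Lipschitz constant in $(b,V)$ are $O(1/L)$. Moreover,
$$
\begin{aligned}
b^\top\{\hat\Omega(P)-\bar\Omega\}b={}&\frac1n\sum_t\omega_t\big[z_t^\top(I-P)z_t-\sigma_t^2\operatorname{tr}\{(I-P)\Omega_t\}\big]\\
&+\frac2n\sum_t\omega_tz_t^\top F_Ph_t+\frac1n\sum_t\omega_t\|F_Ph_t\|^2 .
\end{aligned}
$$
View the first sum as a process in $(b,V)$. View the second as $\|F_P\|_F$ times a process in $(b,V,F)$ with $\|F\|_F\le1$. Both index sets are bounded and have dimension $O(L)$.

By Lemma A.5(iv), the values and increments of these processes have sub-exponential scales $O((nL)^{-1/2})$ and $O(n^{-1/2}L^{-1})$. Their suprema are therefore $O_p(\sqrt{L/n})$ and $O_p(n^{-1/2})$. Since $2\|F_P\|_F/\sqrt n\le\|F_P\|_F^2/L+L/n$, we get
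$$
\|\hat\Omega(P)-\bar\Omega\|\le C_*\{\tau+e(P)^2/L\}\quad\text{for all }P. \tag{A.9}
$$

Along subsequences, either $L\to\infty$, or $L$ is bounded and $\lambda\to\infty$. In the first case, combine (A.9) with the first bound in (A.7). In the second, use the second bound and note inductively that $\|\mathcal E_r\|\le C_*$. In both cases, with probability tending to one,
$$
\|\mathcal E_{r+1}\|\le C_*\tau+\|\mathcal E_r\|/2\quad\text{for all }r.
$$
After $\lceil\log_2n\rceil$ steps, $\|\mathcal E_r\|=O_p(\tau)$. Now (A.7) and (A.8) prove (i).

(ii) If $L\le n$, then $\|(I-\hat P)U\|^2=O_p(\tau/\lambda)=o_p(1)$.

If $L>n$, then $\lambda\to\infty$. Write $Y_a=AG_a+Z_a$ with centered factor and noise matrices, and likewise for $Y_b$. Then
$$
Y_a^\top Y_b=(U^\top Y_a)^\top(U^\top Y_b)+Z_a^\top(I-UU^\top)Z_b .
$$
Since $\|U^\top Z_a\|=O_p(\sqrt n)$, the smallest singular value of $U^\top Y_a$ is at least of order $\sqrt{n\lambda}$. The same holds for $U^\top Y_b$. So the first term has rank $K$, with $K$th singular value at least of order $n\lambda$.

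The sub-Gaussian net bound gives $\|Z_a\|=O_p(\sqrt L)$. Conditionally on $Z_a$, it also gives norm $O_p(\sqrt n)$ for the projection of $Z_b$ onto the columns of $(I-UU^\top)Z_a$. The second term is thus $O_p(\sqrt{nL})=o_p(n\lambda)$.

By Wedin's theorem, the span of $\hat V$ is within angle $o_p(1)$ of the row space of $U^\top Y_a$. Consequently,
$$
\tan(\hat U,U)\le\|Z_a\|\,\|(U^\top Y_a\hat V)^{-1}\|=O_p\big(\sqrt{L/(n\lambda)}\big)=o_p(\sqrt\lambda).\qquad\square
$$

**Lemma A.3 (Cells).** *For any $W$, we have $\hat S_cW=AH_c+M_c$ with $M_c=M_c^0+M_c^1$, where*
$$
H_c=\frac1{k-1}\sum_{t\in c}(g_t-\bar g_c)(Ag_t+z_t)^\top W,\qquad M_c^0=\frac1k\sum_{t\in c}\{z_t(Ag_t+z_t)^\top-\sigma_t^2\Omega_t\}W,
$$
$$
M_c^1=-\frac1{k(k-1)}\sum_{t\ne u}z_t(Ag_u+z_u)^\top W-\frac1k\sum_{t\in c}(\hat\sigma_t^2-\sigma_t^2)\Omega_tW .
$$
*Under the assumptions of Lemma A.2, let $W$ be $\mathcal F_0$-measurable with $\|W\|+\|A^\top W\|\lesssim1$ and $\sqrt T\|W\|\tau/L\to0$. Then, uniformly over cells and deterministic matrices $F$,*
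$$
\mathbb E\|H_c-\Sigma_cA^\top W\|^2\lesssim1/k,\qquad \mathbb E\|F[M_c^0,\bar z_c]\|_F^2\lesssim\|F\|_F^2/k,
$$
$$
\|\mathbb EM_c^1\|=o(T^{-1/2}),\qquad \mathbb E\|FM_c^1\|_F^2=o(\|F\|_F^2/k).
$$

**Proof.** The decomposition follows by substituting (2.1). The first two bounds follow from Lemma A.5(i).

By (A.8) and Lemma A.2(i), the variables $\hat\sigma_t^2$ for $t\notin I_0$ are conditionally independent and satisfy
$$
|\mathbb E\hat\sigma_t^2-\sigma_t^2|\lesssim\frac{\tau\|h_t\|^2}L,\qquad \operatorname{Var}\hat\sigma_t^2\lesssim\frac{L+\tau\|h_t\|^2}{L^2}\lesssim\frac{\|h_t\|^2}L. \tag{A.10}
$$
The second part of $M_c^1$ therefore has mean $O(\|W\|\tau/L)=o(T^{-1/2})$. Its total variance is $O(\|W\|^2/(kL))$, which is $o(1/k)$ because $\sqrt T\tau/L\ge L^{-1/2}$.

The first part of $M_c^1$ is centered. After multiplication by $F$, its second moment is $O\{\|F\|_F^2(\|\bar g_c\|^2/k+k^{-2})\}$. $\square$

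**Lemma A.4 (Split-sample projection).** *Let $\lambda>0$, and let $r$ and $\ell\ge\sqrt L$ satisfy*
$$
\rho\ell\ll\sqrt{Lr},\qquad \rho^2\ell\ll r,\qquad \rho^2\|\mu\|\ll\kappa\sqrt r .
$$
*Let $\hat m=m+A\bar g+\bar z$ and $\hat A^{(i)}=AH^{(i)}+M^{(i)}$ for $i=1,2$, with $D\bar g\to_p0$ and $DH^{(i)}\to_pI$. Suppose that, for every deterministic sequence $F$,*
$$
\|F[M^{(1)},M^{(2)},\bar z]\|_F=O_p(\|F\|_F/\sqrt r),\qquad \|M^{(2)\top}Q[M^{(1)},\bar z]\|=O_p(\ell/r).
$$
*Put $d_*=\det(D^{-1}A^\top QAD^{-1})$ and $\hat\mu=\hat m-\hat A^{(1)}(\hat A^{(2)\top}Q\hat A^{(1)})^{-1}\hat A^{(2)\top}Q\hat m$. Then $\det(\hat A^{(2)\top}Q\hat A^{(1)})/d_*\to_p1$, and*
$$
x^\top(\hat\mu-\mu)=x_\perp^\top(\bar z-M^{(1)}Ds)-\mu^\top QM^{(2)}D\beta+o_p(v/\sqrt r).
$$

**Proof.** Put $\Upsilon=\Lambda^{1/2}D^{-1}$, so that $AD^{-1}=U\Upsilon$ and $\|\Upsilon^{-1}\|=\rho$. Define
$$
\Xi_i=M^{(i)}(DH^{(i)})^{-1},\qquad \tilde A_i=U\Upsilon+\Xi_i,\qquad \xi=\bar z-\Xi_1D(s+\bar g).
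$$
Then $\hat A^{(i)}=\tilde A_iDH^{(i)}$ and $\hat m=\mu+\xi+\tilde A_1D(s+\bar g)$. The $\Xi_i$ obey the bounds assumed for $M^{(i)}$. The vector $\xi$ obeys those for $\bar z$, multiplied by $\kappa$.

Put $\vartheta=1+\rho\ell/\sqrt r$. The rate conditions give $\vartheta\lesssim\sqrt L$ and $\rho\vartheta\ll\sqrt r$. Hence
$$
\Upsilon^{-1}\tilde A_2^\top Q\tilde A_1\Upsilon^{-1}=U^\top QU+O_p(\rho\vartheta/\sqrt r)=U^\top QU+o_p(1),
$$
which proves the first claim.

Next, $\hat\mu=\mu+\xi-\tilde A_1\theta$ with $\theta=(\tilde A_2^\top Q\tilde A_1)^{-1}\tilde A_2^\top Q(\mu+\xi)$. Since $U^\top Q\mu=0$,
$$
\|\Upsilon\theta\|=O_p\{(\kappa\vartheta+\rho\|\mu\|)/\sqrt r\},\qquad \|\theta\|\le\rho\|\Upsilon\theta\|=o_p(\kappa).
$$
Write $\beta_*=D\beta$, so that $x=x_\perp+Q\tilde A_2\beta_*-Q\Xi_2\beta_*$. Using $\tilde A_2^\top Q\hat\mu=0$ and $x_\perp^\top A=0$, we obtain the identity
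$$
x^\top(\hat\mu-\mu)=x_\perp^\top\xi-\beta_*^\top\Xi_2^\top Q\mu-x_\perp^\top\Xi_1\theta-\beta_*^\top\Xi_2^\top Q\xi+\beta_*^\top\Xi_2^\top Q\tilde A_1\theta .
$$
The first two terms give the stated expansion up to $o_p(v/\sqrt r)$. The third is $o_p(\kappa\|x_\perp\|/\sqrt r)$.

For the last two, note that $\kappa\|\beta_*\|\lesssim\kappa\rho\|U^\top x\|\le\rho v/\sqrt L$. After multiplication by $\sqrt r$, their orders in probability are
$$
\frac{\kappa\|\beta_*\|\ell}{\sqrt r}\lesssim\frac{v\rho\ell}{\sqrt{Lr}}=o(v),\qquad 
\frac{\|\beta_*\|\vartheta(\kappa\vartheta+\rho\|\mu\|)}{\sqrt r}\lesssim\frac{v\rho\vartheta}{\sqrt r}\Big(\frac\vartheta{\sqrt L}+1\Big)=o(v).\qquad\square
$$

### A.3 Technical lemma

**Lemma A.5.** *Let $\epsilon$ stack noise variables that satisfy Assumption 4.3.*

*(i) For symmetric $G$, $\operatorname{Var}(b^\top\epsilon+\epsilon^\top G\epsilon)\asymp\|b\|^2+\|G\|_F^2$. The same holds with the stacked $z_t$ in place of $\epsilon$.*

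*(ii) Let $Y$ be a polynomial in $\epsilon$ of bounded total degree and of degree at most two in each variable. Then $\mathbb EY^4\lesssim(\mathbb EY^2)^2$. A sequence of such polynomials that tends to zero in probability also does so in mean square.*

*(iii) Let $\xi_j$ be independent and centered, and put $d=(\sum_j\mathbb E\xi_j^2)^{1/2}/(\sum_j\mathbb E|\xi_j|^3)^{1/3}$. For $0\le q\le d$,*
$$
\mathbb P\Big(\sum_j\xi_j\ge q\|\xi\|\Big)=\{1-\Phi(q)\}\big[1+O\{(1+q)^3/d^3\}\big],
$$
*with an absolute constant.*

*(iv) The centered version of $b^\top\epsilon+\epsilon^\top G\epsilon$ has sub-exponential norm $O(\|b\|+\|G\|_F)$. Further, consider a continuous process on a subset of $\mathbb R^d$ of diameter $O(1)$. If its values have sub-exponential norm at most $a$, and its increments at most $a$ times the distance, then its absolute supremum has expectation $O(ad)$.*

**Proof.** (i) The variance equals
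$$
\sum_i\operatorname{Var}(b_i\epsilon_i+G_{ii}\epsilon_i^2)+2\sum_{i\ne i'}G_{ii'}^2\,\mathbb E\epsilon_i^2\,\mathbb E\epsilon_{i'}^2,
$$
and Assumption 4.3 bounds it from both sides. The map $E_t\mapsto z_t$ has Gram matrix $\Omega_t$, so composing with it changes the coefficient norms by bounded factors.

(ii) Apply Gram–Schmidt to $1,\epsilon_i,\epsilon_i^2$. By Assumption 4.3, the resulting orthonormal variables have bounded fourth moments, and $Y$ is multilinear of bounded degree in these independent ensembles. The first claim is then the hypercontractive inequality of Mossel et al. (2010, Section 3). The second follows from the Paley–Zygmund inequality.

(iii) This is Theorem 2.3 of Jing et al. (2003) with three moments.

(iv) The first claim follows from the Hoeffding and Hanson–Wright inequalities (Vershynin, 2018, Theorems 2.6.3 and 6.2.1). The second is Corollary 2.2.5 of van der Vaart and Wellner (1996), since the packing numbers at scale $u$ are at most $(1+C/u)^d$. $\square$
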